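# Auditing Proxies with Noisy Sensitive Attributes: The Minimax Rate Is exp(−Θ(log\* n))

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence-function audits locate proxies for a sensitive attribute by fitting a model that predicts the attribute. We ask whether such an audit can be carried out when the attribute is privatized, misrecorded or partly missing, and there are too many features to learn that model. For ridge logistic regression on an arbitrary fixed design with bounded second-moment matrix, we prove that the minimax error for one coefficient, and hence for one proxy score, is $\exp(-\Theta(\log^* n))$. This holds for every fixed noise channel that is neither useless nor perfect. Consistent auditing is therefore possible in every dimension, but worst-case accuracy $\epsilon$ takes a population whose size is a tower of exponentials of height $\Theta(\log(1/\epsilon))$. The upper bound simulates Gaussian observations of a Lipschitz computation exactly, layer by layer, and also covers discrimination metrics and counterfactual distributions. The lower bound embeds nested collision problems in a single logistic regression.

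## 1. Introduction

An audit for disparate impact should say how large a disparity is and which features carry it. Wang, Ustun and Calmon address the second question with influence functions. Their formulas give a *proxy score* for each feature, and their descent procedure gives a *counterfactual distribution* under which the disparity shrinks. The formulas need auxiliary classifiers, including a *membership model* that predicts the sensitive attribute. The authors flag this model as ethically problematic (their footnote 1), yet their guarantee requires learning it accurately (their Proposition 5).

In practice the attribute is often not available exactly. Suppose a lender holds a long feature vector for each of $n$ applicants, and each applicant reports race through randomized response. Group averages are easily corrected for this noise. The membership model is different: once the number of features $d$ is comparable to $n$, it cannot in general be recovered. But the audit publishes only summaries of that model, and these might still be recoverable.

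In this paper we determine how well they can be recovered. Write $\log^* x$ for the number of times $\log_2$ must be applied to bring $x$ to at most $1$. We prove three results.

1. **A sharp rate.** Let $\rho$ be the total variation distance between the responses of the two groups, bounded away from $1$. The minimax error of a proxy score is $\exp(-\Theta(\log^*n-\log^*(1/\rho)))$ (Theorem 1). It tends to zero for every fixed $\rho$, in every dimension. It does so more slowly than the reciprocal of any iterated logarithm, even if only one percent of the attributes are missing.

2. **A general estimator.** Any computation made of $t$ bounded linear maps and coordinatewise Lipschitz gates can be evaluated from noisy attributes once $n$ exceeds a tower of height $t$ (Theorem 2). The height is optimal up to a constant factor.

3. **An audit that does not learn its auxiliary models.** The upper bound extends to the discrimination metrics, proxy scores and counterfactual feature means of Wang et al. (Theorem 3).

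| Quantity | Access to the attribute | Worst-case error |
|---|---|---|
| Error-rate gap of a fixed classifier | noisy | $O(n^{-1/2})$ |
| Proxy score | trusted curator, private output | $O(n^{-1/2})$ |
| Proxy score, by loss correction | noisy | $O(\sqrt{d/n})$ |
| Proxy score, best estimator, any $d$ | noisy | $\exp(-\Theta(\log^*n))$ |

Table 1: Errors at a fixed noise or privacy level. The first row is due to Mozannar et al. (2020). The next two are standard (see Section 3). The last is Theorem 1.

### Related Work

Wang et al. (2019) develop counterfactual distributions into a method for repairing classifiers. Fairness with protected or noisy attributes has been studied through secure computation (Kilbertus et al., 2018), differential privacy (Jagielski et al., 2019; Mozannar et al., 2020) and noise correction (Lamy et al., 2019). Fabris et al. (2023) stress that group-level measurement can be separated from individual prediction. The auditing results in this line concern disparities of a given classifier. Our target depends on a high-dimensional model fitted to the hidden attributes.

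Summaries of a regression can sometimes be estimated when the regression cannot be learned. For logistic models, Kong and Valiant (2018) show this for Gaussian features. Chen et al. (2024) estimate single coefficients when $d\asymp n$, for Gaussian features and certain designs built from independent coordinates. Both assume that the logistic model is correct. We assume no distribution for the features and no model for the attributes. To our knowledge, neither consistency nor a rate was known in this generality. The function $\log^*$ also occurs in private learning of thresholds (Alon et al., 2019), but there its argument is the size of the domain.

The closest antecedent of our estimator is due to Lou et al. (2025). They turn a sample of $N(a,1)$ into an approximate sample of $N(f(a),\tau^2)$, for bounded $a$ and polynomial or analytic $f$. We borrow their idea of starting from a signed kernel, and we use the deconvolution kernels of Stefanski and Carroll (1990). Our transformation is exact for all real $a$, because its error is moved into a hidden random mean. This allows it to be iterated on $n$ coordinates.

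Our lower bound uses the polynomial degree of the collision problem (Aaronson and Shi, 2004; Ambainis, 2005; Kutin, 2005) and the duality between degree and bounded indistinguishability (Bogdanov et al., 2016). It also uses the classical Maiorana–McFarland encoding of a function as a sign matrix, and the idea of imitating a feedforward network by a symmetric one with weak feedback (Xie and Seung, 2003).

## 2. Framework

There are $n$ individuals. The auditor knows their features $x_i\in\mathbb R^d$, their outcomes $y_i\in\{\pm1\}$, and the audited model $h:\mathbb R^d\to[0,1]$. The matrix $X$ with rows $x_i$ satisfies
$$X^\top X/n\preceq I,$$
and $d$ is unrestricted. A *binary* feature takes two values in $[-1,1]$ that differ by one, so it may be centered.

The sensitive attributes form an unknown fixed vector $s\in\{\pm1\}^n$, where $-1$ denotes the minority group. The auditor sees independent responses $Z_i\sim Q_{s_i}$ from a known channel $Q=(Q_+,Q_-)$. Its *strength* is
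$$\rho=\mathrm{TV}(Q_+,Q_-).$$
For example:

- Randomized response with privacy level $\alpha$ has $\rho=\tanh(\alpha/2)$.
- Revealing each attribute with probability $\rho$, and erasing it otherwise, has strength $\rho$.

### 2.1 Proxy Scores

Fix a penalty $\mu>0$. The membership model is the logistic regression that would be fitted if $s$ were known:
$$\theta=\theta(X,s)=\arg\min_{\theta'}\ \frac1n\sum_{i=1}^n\log\big(1+e^{-s_i\langle x_i,\theta'\rangle}\big)+\frac\mu2\|\theta'\|_2^2. \tag{1}$$

Let $\mathbb E_-$ denote the average over the minority group, and let $p_\pm$ be the group means of $h$. Under model (1), the influence function of the Distribution Alignment metric of Wang et al., with weight $\lambda>0$, is
$$\psi(x)=\Lambda\,(h(x)-p_-)-\lambda\langle x-\mathbb E_-x,\theta\rangle,\qquad \Lambda=\log\frac{p_-(1-p_+)}{p_+(1-p_-)}.$$
For a binary feature $j$, let $\partial_j\psi(x)$ be the change in $\psi(x)$ when that feature moves from its lower to its upper value. The signed proxy score is
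$$\gamma_j=\mathbb E_-[\partial_j\psi]=\Lambda\,\mathbb E_-[\partial_jh]-\lambda\theta_j. \tag{2}$$
The first term involves only group averages of known quantities, and it vanishes if $h$ ignores feature $j$. The difficulty lies in $\theta_j$.

**Definition 1.** The minimax risk is
$$\mathcal R_n(Q)=\sup_X\ \inf_{\hat\theta}\ \sup_s\ \mathbb E\,\big|\hat\theta(Z)-\theta_1(X,s)\big|.$$
Here $X$ ranges over all designs as above whose first column has entries in $\{0,1\}$. Estimators may be randomized.

### 2.2 Pipelines

For a vector $v$ of any length, put $\|v\|_n=\|v\|_2/\sqrt n$. A *gate* is a $1$-Lipschitz function from $\mathbb R$ to $[-1,1]$.

**Definition 2.** A *pipeline* of depth $t\ge1$ and gain $L\ge2$ computes
$$v_0=s,\qquad v_k=f_k(W_kv_{k-1}+b_k)\quad(1\le k\le t),\qquad F(s)=\langle w,v_t\rangle/\sqrt n,$$
where $\|W_k\|_{\rm op}\le L$ and $\|w\|_2\le L$. Each $f_k$ applies gates to at most $Ln$ coordinates and leaves the others unchanged.

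The dimensions are arbitrary. The matrices, offsets and gates may depend on everything the auditor knows in advance.

## 3. The Minimax Rate

Put
$$\ell=\max\{0,\ \log^*n-\log^*(1/\rho)\}.$$
The following theorem is our main result (see Appendices A.3 and B for the proof).

**Theorem 1.** *Fix $\mu>0$ and $\bar\rho\in(0,1)$. There are $c,C,n_0>0$ such that, for all $n\ge n_0$ and every channel with $0<\rho\le\bar\rho$,*
$$c\,e^{-C\ell}\ \le\ \mathcal R_n(Q)\ \le\ C\,e^{-c\ell}.$$
*The lower bound holds for a design with $d\le n$.*

Thus uniform consistency is possible exactly when $\ell\to\infty$. Observing a random fraction $1/\log^*n$ of the attributes suffices, while observing a fraction $1/\log\log\log n$ does not.

Three elementary comparisons put the rate in context.

*The membership model cannot be learned.* If $X=\sqrt nI$, then $\theta=c_\mu s/\sqrt n$ for a constant $c_\mu>0$. For uniform $s$, every estimator of this vector has mean squared error at least $c_\mu^2(1-\rho)$. This is clear for erasures, and any channel of strength $\rho$ can be simulated from erasures (Appendix B).

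*Loss correction needs small $d$.* Choose an event $A$ with $Q_+(A)-Q_-(A)=\rho$, and set
$$\xi(z)=\big(2\cdot\mathbb 1_A(z)-Q_+(A)-Q_-(A)\big)/\rho. \tag{3}$$
Then $\mathbb E\,\xi(Z_i)=s_i$ and $|\xi|\le2/\rho$. The loss in (1) is affine in $s_i\in\{\pm1\}$, so one can substitute $\xi(Z_i)$ for it (Natarajan et al., 2013). Strong convexity bounds the expected error by $\sqrt{d/n}/(\mu\rho)$.

*A trusted curator does much better.* Changing one attribute moves $\theta$ by at most $\|x_i\|_2/(\mu n)\le1/(\mu\sqrt n)$. The Laplace mechanism therefore releases $\theta_1$ at privacy level $\alpha$ with expected error $1/(\alpha\mu\sqrt n)$.

## 4. Computing Audits from Noisy Attributes

### 4.1 Propagating Noise

We would like to maintain an observation of each $v_k$ in white Gaussian noise. This is easy for linear maps, since we can add noise to make the covariance isotropic again. A gate requires deconvolution, which produces a signed measure that cannot be sampled. The next lemma makes that measure positive by smoothing it and adding very rare, very large faults. Write $\delta_u$ for the point mass at $u$.

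**Lemma 1.** *Let $B\ge200$ and $\tau=B^2$. Let $\nu$ be a signed measure on $[-1,1]$ with total mass $1$ and total variation norm at most $B$. Then*
$$\mathcal G_B(\nu)=\Big[(1-B^{-6})\,\nu+B^{-6}\,\tfrac12(\delta_\tau+\delta_{-\tau})\Big]*N(0,\tau^2)$$
*is a probability measure.*

**Lemma 2.** *There are an absolute constant $C_1\ge200$ and a random variable $U$ with $\mathbb EU^2\le1$ such that the following holds. For each $r\ge1$, some signed measure $\chi_r$ of total mass $1$ and total variation norm at most $2^{C_1r^2}$ satisfies $\chi_r*N(0,r^2)=\mathrm{Law}(U)$.*

Algorithm 1 combines the two lemmas. Every draw uses fresh randomness.

---

**Algorithm 1** Noise Propagation

**Input:** a pipeline, responses $Z$, and an accuracy $\epsilon\in(0,1)$.

**Initialize:** Set $\eta=\epsilon/(8L^{t+2})$, $B_0=C_1/(\rho\eta)$ and $\tau_0=B_0^2$. For each $i$, draw
$$z_{0,i}\sim\mathcal G_{B_0}\Big(\tfrac{1+\xi(Z_i)}2\,\delta_1+\tfrac{1-\xi(Z_i)}2\,\delta_{-1}\Big).$$

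**For** $k=1,\dots,t$:

1. Set $r_k=L\tau_{k-1}/\eta$, $B_k=2^{C_1r_k^2}$ and $\tau_k=B_k^2$.
2. Draw $\tilde z\sim N\big(W_kz_{k-1}+b_k,\ \tau_{k-1}^2(L^2I-W_kW_k^\top)\big)$.
3. If coordinate $i$ has no gate, draw $z_{k,i}\sim N(\tilde z_i,\ \tau_k^2-L^2\tau_{k-1}^2)$.
4. If it has gate $f$, draw $z_{k,i}\sim\mathcal G_{B_k}(\nu_i)$, where $\nu_i$ is the image of $\chi_{r_k}$ under $u\mapsto f(\tilde z_i+\eta u)$.

**Return:** $\hat F=\langle w,z_t\rangle/\sqrt n$.

---

The noise level is exponentiated once per layer, but it does not depend on $n$. The last step divides it by $\sqrt n$. Let $\mathrm{Tow}_t$ denote the $t$-fold iterate of $x\mapsto2^x$. The lemmas and the following guarantee are proved in Appendix A.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every pipeline and every channel with $\rho>0$, if*
$$n\ge\mathrm{Tow}_t\big((L^t/(\rho\epsilon))^C\big),$$
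*then Algorithm 1 satisfies $\Pr(|\hat F-F(s)|>\epsilon)\le e^{-\sqrt n}$ for every $s$.*

The height $t$ cannot be replaced by $o(t)$. The argument of Appendix A.3 would then contradict the lower bound of Theorem 1.

### 4.2 The Full Audit

Wang et al. consider five metrics: Distribution Alignment, calibration error, and the gaps in false discovery, false negative and false positive rates. Some of these need an outcome model for each group. We fit it by (1), with $y$ in place of $s$ and the sum restricted to the group.

The *report* lists, for each metric:

- its value;
- the scores $\mathbb E_-[\partial_j\psi]$ and $\mathbb E_-|\partial_j\psi|$ of every binary feature;
- the mean of every binary feature after a fixed number of descent steps.

A descent step multiplies the minority weights by $1-\epsilon_0\psi$ and recomputes $\psi$ with the new weights. This is their descent procedure with reweighting in place of resampling.

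The explicit formulas are in their Appendix B.2, and we use only their form. Each entry is built from $s$, known bounded quantities, fitted probabilities and single coefficients. It takes a bounded number of sums, products, quotients, logarithms, absolute values and averages over individuals. Call an entry *$\kappa$-regular* at $s$ if every divisor and every argument of a logarithm in its formula is at least $\kappa$.

**Theorem 3.** *Fix $\mu,\lambda,\kappa,\epsilon_0$ and the number of descent steps. There are $c,C>0$ such that each entry of the report has an estimator with the following guarantee. Whenever the entry is $\kappa$-regular at $s$, the error is at most $Ce^{-c\ell}$ with probability at least $1-e^{-\sqrt n}$.*

The proof is in Appendix A.4. The report has $O(d)$ entries, so the guarantee holds for all of them at once, with high probability, if $\log d=o(\sqrt n)$.

## 5. Discussion

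Learning the membership model is not necessary for a consistent influence-function audit. Any fixed informative channel suffices, whatever the number of features. On the other hand, no estimator has a useful worst-case rate. A practical guarantee must restrict the dimension, assume something about the population, or use a trusted curator or its cryptographic substitute.

These are minimax statements. Algorithm 1 is not practical, the hard populations are highly structured, and our constants $c$ and $C$ do not match. The hard attribute vectors are also not drawn from a logistic model. It remains open whether a correctly specified membership model permits a faster rate on arbitrary designs.

## Appendix A. Proofs of the Upper Bounds

We use the elementary facts $\log^*\mathrm{Tow}_t(x)=t+\log^*x$ and $\log^*(xy)\le\max\{\log^*x,\log^*y\}+O(1)$ for $x,y\ge1$.

### A.1 Proofs of Lemmas 1 and 2

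*Proof of Lemma 1.* The total mass is $1$, so it suffices to check positivity. The density at $\tau x$, divided by that of $N(0,\tau^2)$, is
$$(1-B^{-6})\int e^{xu/\tau-u^2/(2\tau^2)}\,d\nu(u)+B^{-6}e^{-1/2}\cosh x.$$
Put $y=|x|+1$. The exponent in the integral has absolute value at most $y/\tau$.

If $y\le B/2$, the integral is at least $1-B(e^{1/(2B)}-1)\ge0$.

If $y>B/2$, the first term is at least $-Be^{y/2}$ and the second is at least $B^{-6}e^y/9$. Their sum is nonnegative because $e^{B/4}\ge9B^7$ for $B\ge200$. □

*Proof of Lemma 2.* Take a nonzero real, even, smooth function of compact support. The square of its Fourier transform, normalized and rescaled, is the density of a variable $U$ with $\mathbb EU^2\le1$. The characteristic function $\varphi_U$ is real, even, smooth and compactly supported.

Let $\chi_r$ have Fourier transform $\varphi_U(\omega)e^{r^2\omega^2/2}$. This gives the total mass and the convolution identity. The transform and its first two derivatives are supported on a fixed interval and bounded by $2^{O(r^2)}$. Hence $\chi_r$ has a real density bounded in absolute value by $2^{O(r^2)}/(1+x^2)$. □

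### A.2 Proof of Theorem 2

*Proof.* The parameters satisfy $B_k\ge B_0\ge200/\eta$ and $\tau_k\ge L\tau_{k-1}$. The initial signed measures have total variation norm at most $2/\rho\le B_0$. Thus every draw in the algorithm is well defined.

**A faulty execution.** We define random vectors $V_0,\dots,V_t$, used only in the analysis. Obtain $V_0$ from $s$ by replacing each coordinate independently, with probability $B_0^{-6}$, by a uniform element of $\{\pm\tau_0\}$.

Given $V_{k-1}$, put $a=W_kV_{k-1}+b_k$ and generate the coordinates of $V_k$ independently:

- Without a gate, $V_{k,i}=a_i$.
- With gate $f$, take $V_{k,i}=f(a_i+\eta U_i)$ with probability $1-B_k^{-6}$, where $U_i$ is a fresh copy of $U$. Otherwise take $V_{k,i}$ uniform on $\{\pm\tau_k\}$.

We claim that
$$z_k\ \overset{d}{=}\ V_k+\tau_kG, \tag{4}$$
where $G$ is an independent standard Gaussian vector.

The map $\mathcal G_B$ is affine. Hence a draw from $\mathcal G_B(\nu)$, for random $\nu$, has law $\mathcal G_B(\mathbb E\nu)$. Bounded total variation justifies the exchange of integrals. For $k=0$ we have $\mathbb E\nu=\delta_{s_i}$ by (3), and the coordinates are independent. This proves (4) for $k=0$.

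Suppose (4) holds for $k-1$. The law of $z_k$ depends only on the law of $z_{k-1}$, so we may take $z_{k-1}=V_{k-1}+\tau_{k-1}G$. Given $V_{k-1}$, the vector $\tilde z$ has law $N(a,L^2\tau_{k-1}^2I)$. Its coordinates are independent, and so are those of $z_k$. A coordinate without a gate has law $N(a_i,\tau_k^2)$. At a gate, $\mathbb E\nu_i$ is the image of $\chi_{r_k}*N(0,r_k^2)$ under $u\mapsto f(a_i+\eta u)$. By Lemma 2 this is the law of $f(a_i+\eta U)$, which proves (4).

**The faults are small on average.** Let $e_0=V_0-s$ and $e_k=V_k-f_k(W_kV_{k-1}+b_k)$. Given the past, $e_k$ has at most $Ln$ coordinates that can be nonzero. They are independent and satisfy
$$e_{k,i}^2\le4\tau_t^2,\qquad \mathbb E\,e_{k,i}^2\le\eta^2+4B_k^{-6}\tau_k^2\le5\eta^2.$$
By Hoeffding's inequality, $\|e_k\|_n^2\le6L\eta^2\le(2L\eta)^2$ except with probability $\exp(-n\eta^4/(8\tau_t^4))$. Each layer is $L$-Lipschitz. So if these bounds hold for all $k$, then
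$$\big|\langle w,V_t\rangle/\sqrt n-F(s)\big|\le L\sum_{k=0}^tL^{t-k}\,2L\eta\le4L^{t+2}\eta=\epsilon/2.$$
By (4), the remaining error is a centered Gaussian of variance at most $L^2\tau_t^2/n$. Its absolute value exceeds $\epsilon/2$ with probability at most $2\exp(-n\epsilon^2/(8L^2\tau_t^2))$.

Since $\tau_t\ge(200/\eta)^2$, the total failure probability is at most $(t+3)\exp(-n/\tau_t^6)$. This is at most $e^{-\sqrt n}$ when $n\ge\tau_t^{16}$.

**Growth of the noise.** We have $r_k\le\tau_{k-1}^2$, so
$$\tau_k^{16}=2^{32C_1r_k^2}\le2^{\tau_{k-1}^{16}}.$$
Therefore $\tau_t^{16}\le\mathrm{Tow}_t(\tau_0^{16})$. Finally, $\tau_0^{16}=(C_1/(\rho\eta))^{32}\le(L^t/(\rho\epsilon))^C$ for an absolute $C$. □

### A.3 Proof of the Upper Bound in Theorem 1

*Proof.* The objective in (1) has gradient
$$\mu\theta-\frac1{2n}X^\top\big(s-\tanh(X\theta/2)\big), \tag{5}$$
and its Hessian lies between $\mu I$ and $(\mu+\frac14)I$. Thus $\|\theta\|_2\le1/(2\mu)$, and gradient descent with step $1/(\mu+\frac14)$ contracts by the factor $1/(1+4\mu)$.

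Put $\bar X=X/\sqrt n$ and scale the iterates by $\sqrt n$. Starting from $\vartheta_0=0$ and $u_0=0$, the iteration is
$$\vartheta_k=\frac{\vartheta_{k-1}+2\bar X^\top(s-u_{k-1})}{1+4\mu},\qquad u_k=\tanh(\bar X\vartheta_k/2).$$
With state $(s,\vartheta_k,u_k)$, this is a pipeline of gain $4$ that uses one layer per iteration. Its output $(\vartheta_t)_1/\sqrt n$ is within $(1+4\mu)^{-t}/(2\mu)$ of $\theta_1$.

Apply Theorem 2 with $\epsilon=2^{-t}$. The required population size has $\log^*$ at most $2t+\log^*(1/\rho)+O(1)$. It is therefore smaller than $n$ if $t=\lfloor\ell/3\rfloor$ and $\ell$ exceeds an absolute constant. After clipping the estimate to $[-1/(2\mu),1/(2\mu)]$, the risk is at most
$$2^{-t}+\frac{(1+4\mu)^{-t}}{2\mu}+\frac{e^{-\sqrt n}}{\mu}\le Ce^{-c\ell}.$$
For bounded $\ell$, use the estimate $0$. □

### A.4 Proof of Theorem 3

*Proof.* Store scalars as constant vectors of length $n$, and scale all coefficient vectors by $\sqrt n$. The following operations each take a bounded number of layers of bounded gain.

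- Averaging and extracting one coefficient are linear maps of norm $1$.
- Computing all fitted logits, with or without one binary feature reset, is a linear map of norm at most $2$.
- A bounded Lipschitz function of one variable is a multiple of a gate.
- Bounded quantities are multiplied using $ab=((a+b)^2-(a-b)^2)/4$, with the square truncated outside the relevant range.

The gradient for an outcome model differs from (5) by using $y$ as the label and multiplying the $i$th residual by $(1\pm s_i)/2$. The Hessian bounds are unchanged. So a pipeline of depth $O(t)$ and bounded gain computes all three scaled coefficient vectors to within $O((1+4\mu)^{-t})$ in $\|\cdot\|_n$.

Now take an entry of the report. Under $\kappa$-regularity, all quantities computed from the fitted probabilities are bounded by a constant. Replace each reciprocal, logarithm, absolute value and square by a bounded Lipschitz function that agrees with it on the relevant range. The result is a computation of bounded depth and gain, whose inputs are $s$ and the three coefficient vectors. It is globally Lipschitz, and it equals the entry whenever the entry is $\kappa$-regular.

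Composing the two computations approximates the entry to within $Ce^{-ct}$. Apply Theorem 2 with $\epsilon=2^{-t}$ and $t=\lfloor c'\ell\rfloor$ for small $c'$, as in A.3. For bounded $\ell$, use the estimate $0$. □

## Appendix B. Proof of the Lower Bound

Two laws at total variation distance at most $\rho$ can be written as $(1-\rho)Q_0+\rho Q'_\pm$, with a common $Q_0$. The responses can therefore be simulated from the erasure channel of strength $\rho$. We work with that channel from now on.

We build a population that hides one bit. A constant-size construction makes a bit hard to observe (B.2). A collision problem then makes it exponentially harder to observe (B.3), while reducing its effect on the regression by only a constant factor. We repeat this step until the population is used up (B.4 and B.5).

### B.1 Programming a Logistic Regression

Put
$$K=\frac{XX^\top}{4\mu n},\qquad g=\frac{X\theta}2,\qquad r=s-\tanh g.$$
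Every $K$ with $0\preceq K\preceq I/(4\mu)$ arises from an admissible $X$. Setting (5) to zero gives
$$g=Kr,\qquad\theta=X^\top r/(2\mu n). \tag{6}$$
Note that $|r_i|\le2$.

**Lemma 3.** *Suppose $K\succeq0$, $g=K(s-\tanh g)$ and $g'=K(s-\tanh g')+e$. Then $\|\tanh g'-\tanh g\|_2\le\|e\|_2$.*

*Proof.* Let $D=\tanh g'-\tanh g$. Since $\tanh$ is increasing and $1$-Lipschitz,
$$\|D\|_2^2\le\langle D,g'-g\rangle=-\langle D,KD\rangle+\langle D,e\rangle\le\|D\|_2\|e\|_2.\qquad\square$$

We assemble $K$ as a sum of positive semidefinite blocks. A *unit* is a set of individuals with fixed attributes, half $+1$ and half $-1$. Its *value* is its average of $\tanh g_i$, which equals minus its average residual. A *layer* $P$ is a list of units of equal size. Write $|P|$ for its number of individuals and $v_P$ for its vector of values. Below, $\|\cdot\|_{\rm rms}$ is the root mean square of the coordinates of a vector.

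**Lemma 4 (Links).** *Let $P,P'$ be disjoint layers with $|P'|=\zeta|P|$ and $\zeta\le1$. Let $P^0$ be $|P|$ further individuals with attribute $+1$, used in no other block. Let $L\ge2$, and suppose $\|Wv\|_{\rm rms}\le L\|v\|_{\rm rms}$ for all $v$ and $\|b\|_{\rm rms}\le L$. Put $\eta=2L\sqrt\zeta$.*

*There is a positive semidefinite block on $P\cup P^0\cup P'$, of norm at most $2\eta$, whose contribution to $g=Kr$ satisfies the following.*

1. *On the individuals of $P$, it has root mean square at most $4\eta$.*
2. *On the individuals of $P'$, it equals $Wv_P+b$, repeated within each unit, up to an error of root mean square at most $5\eta L$.*

*Proof.* Let $w$ be the size of the units of $P$. Define a matrix $M$ with rows in $P'$ and columns in $P\cup P^0$. For $i$ in unit $a$ of $P'$, set $M_{ii'}=-W_{aa'}/w$ if $i'$ lies in unit $a'$ of $P$. Set $M_{ii'}=b_a/|P|$ if $i'\in P^0$.

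By Jensen's inequality, each of these two parts has operator norm at most $L\sqrt\zeta$. Hence $\|M\|_{\rm op}\le\eta$, and
$$\begin{pmatrix}\eta I&M^\top\\ M&\eta I\end{pmatrix}$$
is positive semidefinite with norm at most $2\eta$.

On each of $P$ and $P^0$, its contribution has Euclidean norm at most $2\eta\sqrt{|P|}+2\eta\sqrt{|P'|}$. This proves the first claim. It also shows that the average residual $\bar r$ on $P^0$ is within $4\eta$ of $1$. On $P'$, the contribution is $Wv_P+\bar rb+\eta r$. The error therefore has root mean square at most $4\eta L+2\eta\le5\eta L$. □

### B.2 Hiding the First Bit

Put $c_0=1/(48\mu)$. A *cell* consists of $p$ *free* individuals with attributes $u\in\{\pm1\}^p$, and one unit of size $2$, called its *hub*. Its block of $K$ is $c_0\,aa^\top$, where $a=(p^{-1/2},\dots,p^{-1/2},1,1)$. This block has norm $1/(16\mu)$.

Let $S=p^{-1/2}\sum_iu_i$. In an isolated cell, (6) gives $g=g_0a$, where
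$$g_0+c_0\sqrt p\,\tanh(g_0/\sqrt p)+2c_0\tanh g_0=c_0S.$$
The hub then has value $T_p(S):=\tanh g_0$. The function $T_p$ is odd and $c_0$-Lipschitz.

**Lemma 5.** *For every $c_2>0$, there are $p\ge2$, $\Delta\in(0,1]$ and laws $\Pi_\pm$ on $\{\pm1\}^p$ with $\mathbb E_{\Pi_\pm}T_p(S)=\pm\Delta$ and the following property. For every $\rho\le\bar\rho$, the two laws of the observed cell are within total variation distance $\min\{c_2\Delta^{16},\,p\rho\}$.*

*Proof.* As $p\to\infty$, the functions $T_p$ converge locally uniformly to $T=\tanh\circ\, g$, where
$$(1+c_0)g(x)+2c_0\tanh g(x)=c_0x.$$
Let $N$ be standard normal and put $D(\omega)=\mathbb E[T(N)\sin\omega N]$. We claim that $|D(\omega)|e^{c\omega^2}$ is unbounded for every $c>0$.

Suppose not. The product of $T$ and the normal density is odd, so its Fourier transform is $iD$, which has Gaussian decay. By Fourier inversion, $T$ extends to an entire function. So does $g(x)=c_0(x-2T(x))/(1+c_0)$. The identity $T\cosh g=\sinh g$ then holds on $\mathbb C$, so $g$ omits the values $\pm i\pi/2$. Picard's theorem makes $g$ constant, a contradiction.

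Since $D$ is odd, we can therefore fix $\omega$ with $D(\omega)>0$ and
$$e^{-(1-\bar\rho)\omega^2/2}<c_2D(\omega)^{16}.$$
Define $\Pi_\pm(u)=2^{-p}(1\pm\sin\omega S)$. Then $\mathbb E_{\Pi_\pm}T_p(S)=\pm\Delta_p$, and $\Delta_p\to D(\omega)$ by the central limit theorem.

Let $I$ be the set of revealed coordinates. For uniform $u$,
$$\big|\mathbb E[\sin\omega S\mid I,u_I]\big|\le|\cos(\omega/\sqrt p)|^{p-|I|}.$$
The total variation distance is the expectation of the left side. It is thus at most
$$\big(\bar\rho+(1-\bar\rho)|\cos(\omega/\sqrt p)|\big)^p\ \longrightarrow\ e^{-(1-\bar\rho)\omega^2/2}.$$
Take $p$ large and $\Delta=\Delta_p$. The distance is also at most $\Pr(I\ne\emptyset)\le p\rho$. □

### B.3 The Collision Step

Describe a map $\pi:[m]\to[m]$, with $m$ even, by the indicators $\mathbb 1[\pi(a)=c]$. We use the following published result.

**Collision bound** (Aaronson and Shi, 2004; Ambainis, 2005, Theorems 1 and 2 of the arXiv version). *Suppose a polynomial in these indicators takes values in $[0,1]$ on all maps, is at most $1/3$ on one-to-one maps, and is at least $2/3$ on two-to-one maps. Then its degree is $\Omega(m^{1/3})$.*

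Fix $\beta=10^{-5}$.

**Lemma 6.** *For all large even $m$, there are laws $\nu_\pm$ on maps $[m]\to[m]$ that have the same marginal on every set of at most $m^{1/4}$ arguments, and that satisfy*
$$\nu_-(\text{one-to-one})\ge1-\beta,\qquad\nu_+(\text{two-to-one})\ge1-\beta.$$

*Proof.* Let $I_1$ and $I_2$ indicate that a map is not one-to-one and not two-to-one, respectively. Minimize $\mathbb E_{\nu_-}I_1+\mathbb E_{\nu_+}I_2$ subject to the marginal constraints. If the minimum exceeds $\beta$, linear programming duality gives a polynomial $\phi$ of degree at most $m^{1/4}$ with
$$\min(I_1-\phi)+\min(I_2+\phi)>\beta.$$
Add a constant to $\phi$ so that the first minimum is $0$. Then $|\phi|\le1$ on all maps, $\phi\le0$ on one-to-one maps, and $\phi\ge\beta$ on two-to-one maps.

By Weierstrass's theorem, some fixed polynomial sends $[-1,1]$ into $[0,1]$, sends $[-1,0]$ into $[0,1/3]$, and sends $[\beta,1]$ into $[2/3,1]$. Composing it with $\phi$ contradicts the collision bound for large $m$. □

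Two layers suffice to distinguish these types of maps. Let $m$ be a power of two, and identify $[m]$ with a vector space over $\mathbb F_2$. Encode $\pi$ by the $m^2$ signs
$$u_\pi(a,b)=(-1)^{\langle\pi(a),b\rangle}.$$
Let $H$ be the orthogonal Walsh–Hadamard matrix of order $m^2$. Then
$$(Hu_\pi)(z,c)=\frac1m\sum_{a,b}(-1)^{\langle z,a\rangle+\langle c,b\rangle+\langle\pi(a),b\rangle}=\sum_{a:\,\pi(a)=c}(-1)^{\langle z,a\rangle}.$$
If $\pi$ is one-to-one, all entries are $\pm1$. If it is two-to-one, they lie in $\{0,\pm2\}$, and exactly a quarter are nonzero by Parseval's identity.

Let $\Phi(v)$ be the average of the $2m^2$ coordinates of $\tanh(\mathbf 1\pm Hv)$. This function is $1$-Lipschitz for $\|\cdot\|_{\rm rms}$, and
$$\Phi(u_\pi)=\begin{cases}\frac12\tanh2<0.49&\text{if $\pi$ is one-to-one},\\[2pt] \frac58\tanh1+\frac18\tanh3>0.59&\text{if $\pi$ is two-to-one}.\end{cases} \tag{7}$$

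### B.4 The Recursive Population

**Parameters.** Fix an absolute $m_*\ge17^8$ such that Lemma 6 holds for $m\ge m_*$ and $e^{-2\beta^2m_*^2}\le\beta$. Choose $c_1>0$ small, depending only on $\mu$. Apply Lemma 5 with $c_2=c_1^4/64$ to obtain $p$ and $\Delta$. Let $\zeta$ be the largest power of $1/2$ that is at most $c_1\Delta^4$, and put
$$L=200/\Delta,\qquad\eta=2L\sqrt\zeta,\qquad R=2/\zeta^2.$$
For $c_1$ small enough, whatever the value of $\Delta$,
$$\eta L\le10^{-4},\qquad4\eta\le\frac1{16\mu},\qquad\zeta\le\min\Big\{\frac1{m_*},\frac\mu{500}\Big\},\qquad\frac4{R\Delta^2}\le\beta. \tag{8}$$
None of these parameters depends on $n$ or $\rho$.

Define $\epsilon_0=R\min\{c_2\Delta^{16},p\rho\}$. For $j\ge1$, let $m_j$ be the largest power of two with $m_j^2\epsilon_{j-1}\le1/2$, and put $\epsilon_j=2^{-m_j^{1/4}}$. Since $\epsilon_0\le\zeta^2/2$,
$$m_1\ge\max\{1/\zeta,\ (8Rp\rho)^{-1/2}\}. \tag{9}$$
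Also $m_{j+1}\ge(8\epsilon_j)^{-1/2}$. Since $(x^2-3)/16\ge x$ for $x\ge17$, induction gives
$$m_{j+1}^{1/8}\ge2^{m_j^{1/8}}. \tag{10}$$

**Nodes.** A *node* is a subpopulation with an *output unit* and a hidden bit $\sigma\in\{\pm1\}$. Its blocks of $K$ do not depend on $\sigma$. Only the attributes of its free individuals are random.

- A node of level $0$ has $R$ cells, whose free attributes are drawn independently from $\Pi_\sigma$. The layer of hubs is linked to an output unit of size $w_0=4/\zeta$, using the map $v\mapsto(10/\Delta)\,\mathrm{avg}(v)$.

- A node of level $j\ge1$ has $m_j^2$ children of level $j-1$. Draw $\pi\sim\nu_\sigma$, give the children the bits $u_\pi$, and generate them independently. Their output units form a layer. Link it to a middle layer of $2m_j^2$ units of size $\zeta w_{j-1}/2$, using $v\mapsto(\mathbf 1+Hv,\mathbf 1-Hv)$. Link the middle layer to an output unit of size $w_j=\zeta^2m_j^2w_{j-1}$, using $v\mapsto200(\mathrm{avg}(v)-0.54)$.

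All unit sizes are even integers because $m_j\ge1/\zeta$. Every link satisfies the hypotheses of Lemma 4 and has its own set $P^0$.

**Lemma 7 (The bit is hidden).** *The laws of the observed level-$j$ node under $\sigma=\pm1$ are within total variation distance $\epsilon_j$.*

*Proof.* Level $0$ follows from Lemma 5. For level $j$, write the two observation laws of a child as $(1-\epsilon_{j-1})P_0+\epsilon_{j-1}P'_\pm$. Thus each child is independently *exposed* with probability $\epsilon_{j-1}$, and only exposed children reveal anything about their bits.

Each bit depends on one value of $\pi$. So if at most $m_j^{1/4}$ children are exposed, Lemma 6 makes the two conditional laws equal. A union bound shows that more are exposed with probability at most $(m_j^2\epsilon_{j-1})^{m_j^{1/4}}\le\epsilon_j$. □

The *signal* of a node is the number $Wv_P+b$ for the link into its output unit.

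Call a level-$0$ node *good* if the average of $\sigma T_p(S)$ over its cells is at least $\Delta/2$. Call a higher node *good* if two conditions hold:

- the map $\pi$ has the type that Lemma 6 associates with $\sigma$;
- at most a fraction $3\beta$ of its children are not good.

Goodness depends only on the random choices inside the node.

**Lemma 8 (The regression finds the bit).** *Given its bit, a node is good with probability at least $1-2\beta$. The signal of a good node, multiplied by its bit, is at least $4$. This remains true when further blocks of $K$ act on its output unit.*

*Proof.* At level $0$, the probability bound follows from Chebyshev's inequality and (8). At higher levels, the children are independent given $\pi$. Hoeffding's inequality bounds the failure probability by $\beta+e^{-2\beta^2m_j^2}\le2\beta$.

Consider a good node of level $0$. Its link adds to $g$ a vector supported, within the cells, on the hubs. That vector has root mean square at most $4\eta$ there. Apply Lemma 3 to the direct sum of the cell blocks. The average hub value differs from its isolated value by at most $4\eta$. The signal times the bit is therefore at least $(10/\Delta)(\Delta/2-4\eta)\ge4$.

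Now consider a good node of higher level, and let $v$ list the values of its children's output units. Three errors separate $v$ from $u_\pi$ in $\|\cdot\|_{\rm rms}$:

- The incoming and outgoing links contribute at most $5\eta L+4\eta\le10^{-3}$.
- Good children contribute at most $1-\tanh4<10^{-3}$, by induction.
- The other children contribute at most $2\sqrt{3\beta}<0.011$.

Hence $\|v-u_\pi\|_{\rm rms}\le0.013$. The two links at the middle layer add at most $10^{-3}$ more. So the average value of that layer is within $0.014$ of $\Phi(u_\pi)$. By (7), the signal times the bit is at least $200(0.05-0.014)>4$.

The bounds in Lemma 4 use only $|r_i|\le2$ on the target layer. They are unaffected by further blocks on the output unit. □

### B.5 Completing the Proof of Theorem 1

A level-$j$ node has $M_j=R\prod_{i\le j}m_i^2$ cells. Its successive layers shrink by the factor $\zeta\le1/2$. Including the sets $P^0$, it therefore has at most $N_j=(p+8)M_j$ individuals. Its output unit has size $2M_j\zeta^{2j+1}$.

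Let $n\ge n_0:=N_0$, and let $t$ be the largest integer with $N_t\le n$. Draw a uniform bit $\sigma$. Generate $q=\lfloor n/N_t\rfloor$ nodes of level $t$ with this bit, independently given $\sigma$, and call them *roots*. Pad the population to size $n$ with individuals who have zero features and fixed attributes.

Since $q<m_{t+1}^2$, Lemma 7 bounds the distance between the two observation laws by $q\epsilon_t\le1/2$. Thus every guess of $\sigma$ is wrong with probability at least $1/4$.

**The design.** Let $x\in\{0,1\}^n$ indicate the output units of the roots, and let $\varphi$ be the fraction of individuals in them. Since $n/2\le qN_t\le n$,
$$\frac{\zeta^{2t+1}}{p+8}\le\varphi\le\zeta.$$
Let $K'$ be the sum of all cell and link blocks. The cells are disjoint and each individual lies in at most two links, so
$$\|K'\|_{\rm op}\le\frac1{16\mu}+4\eta\le\frac1{8\mu}.$$
The free individuals of a cell have identical rows in $K'$, so $K'$ has rank at most $n-1$. Choose $X'$ with at most $n-1$ columns and $X'X'^\top=4\mu nK'$. Put $X=[\,x\ \ X'\,]$. Then $K=K'+xx^\top/(4\mu n)$ has norm at most $1/(4\mu)$. Hence $X$ is admissible, has $d\le n$, and does not depend on $\sigma$.

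**The coefficient.** The added term $xx^\top/(4\mu n)$ acts only on the output units of the roots. It contributes at most $\varphi/(2\mu)\le10^{-3}$ to each $g_i$ there. By Lemmas 4 and 8, the output value of a good root, multiplied by $\sigma$, is at least $0.99$.

By Markov's inequality, with probability at least $0.99$, at least nine tenths of the roots are good. In that case, (6) gives
$$-\sigma\theta_1=\frac{\varphi}{2\mu}\cdot\sigma\cdot(\text{average output value of the roots})\ge\frac\varphi{4\mu}.$$
An estimate with error below $\varphi/(4\mu)$ then reveals $\sigma$ through its sign. Consequently
$$\mathcal R_n(Q)\ge\Big(\frac14-0.01\Big)\frac\varphi{4\mu}\ge\frac{\zeta^{2t+1}}{20\mu(p+8)}.$$

**The number of levels.** If $t\ge1$, then (10) gives $n\ge m_t\ge\mathrm{Tow}_{t-1}(m_1^{1/8})$. By (9), $\log^*(m_1^{1/8})\ge\log^*(1/\rho)-O(1)$. Hence $t\le\ell+O(1)$, and this also holds when $t=0$. All constants depend only on $\mu$ and $\bar\rho$, so $\mathcal R_n(Q)\ge ce^{-C\ell}$. □

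If $h$ ignores the first feature, then $\gamma_1=-\lambda\theta_1$ by (2). The same lower bound, multiplied by $\lambda$, therefore applies to the proxy score.

## References

S. Aaronson and Y. Shi. Quantum lower bounds for the collision and the element distinctness problems. *Journal of the ACM*, 51:595–605, 2004.

N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. In *STOC*, 2019.

A. Ambainis. Polynomial degree and lower bounds in quantum complexity: Collision and element distinctness with small range. *Theory of Computing*, 1:37–46, 2005. arXiv:quant-ph/0305179.

A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*, 2016.

X. Chen, L. Liu, and R. Mukherjee. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103, 2024.

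A. Fabris, A. Esuli, A. Moreo, and F. Sebastiani. Measuring fairness under unawareness of sensitive attributes: A quantification-based approach. *Journal of Artificial Intelligence Research*, 2023.

M. Jagielski, M. Kearns, J. Mao, A. Oprea, A. Roth, S. Sharifi-Malvajerdi, and J. Ullman. Differentially private fair learning. In *ICML*, 2019.

N. Kilbertus, A. Gascón, M. Kusner, M. Veale, K. Gummadi, and A. Weller. Blind justice: Fairness with encrypted sensitive attributes. In *ICML*, 2018.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. In *NeurIPS*, 2018.

S. Kutin. Quantum lower bound for the collision problem with small range. *Theory of Computing*, 1:29–36, 2005.

A. Lamy, Z. Zhong, A. K. Menon, and N. Verma. Noise-tolerant fair classification. In *NeurIPS*, 2019.

M. Lou, G. Bresler, and A. Pananjady. Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250, 2025.

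H. Mozannar, M. I. Ohannessian, and N. Srebro. Fair learning with private demographic data. In *ICML*, 2020.

N. Natarajan, I. Dhillon, P. Ravikumar, and A. Tewari. Learning with noisy labels. In *NeurIPS*, 2013.

L. A. Stefanski and R. J. Carroll. Deconvoluting kernel density estimators. *Statistics*, 21:169–184, 1990.

H. Wang, B. Ustun, and F. P. Calmon. Auditing discrimination with influence functions. Manuscript. (Cited above without a year.)

H. Wang, B. Ustun, and F. P. Calmon. Repairing without retraining: Avoiding disparate impact with counterfactual distributions. In *ICML*, 2019.

X. Xie and H. S. Seung. Equivalence of backpropagation and contrastive Hebbian learning in a layered network. *Neural Computation*, 15:441–454, 2003.
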